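# DIMENSION-FREE DETECTION BOUNDARIES FOR DISTRIBUTION-LEVEL CONFORMAL SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal screening tests a synthetic data generator by ranking the Gaussian-smoothed Kullback–Leibler (KL) score of $n$ real observations among $m$ synthetic calibration scores, all computed against $N$ reference draws. Its existing power guarantee requires a smoothed KL separation much larger than $r^{-1/2}+m^{-1/2}$, where $r=nN/(n+N)$. We show that the true boundary has order $1/r$, that any $m\ge 1/\alpha-1$ suffices at level $\alpha$, and that bounded support is the only assumption needed. We then study the worst case over all dimensions, for data in a ball whose radius is $M$ times the bandwidth. For every $n$, we determine the minimax boundary, and the boundary of the KL score when $N\ge n$, up to polynomial factors in $M$. The two differ exponentially: for large $n$ they are $e^{3M^2/8}/n$ and $e^{M^2}/n$, respectively. A new pairwise score attains the minimax boundary when enough synthetic data are available, and it preserves exact validity. At a fixed small separation, it reduces the required number of real observations from $e^{(1/2+o(1))M^2}$ to the optimal $e^{(1/4+o(1))M^2}$.

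## 1 INTRODUCTION

Synthetic responses from a large language model are cheap, while the human responses needed to check them are expensive. A method for selecting prompts should therefore detect a poorly matched generator from as few real observations as possible. Anonymous (2026) introduced conformal screening for this purpose. The procedure compares a real batch with synthetic batches through a smoothed empirical KL divergence, and it has exact Type I error. Theorem 3 of that work proves consistency when the population divergence exceeds a calibration quantile by much more than $r^{-1/2}+m^{-1/2}$. It assumes that the calibration scores have a positive density at that quantile, which excludes categorical responses. It gives no lower bound.

Related results suggest that this guarantee is loose. Smoothed empirical KL divergences have order $1/n$ under the null (Goldfeld et al., 2020; Sreekumar et al., 2024), with a one-sample mean bound of $e^{4M^2}/n$ in our notation. KL divergence is comparable to squared Hellinger distance for Gaussian mixtures with bounded mixing support (Jia et al., 2023), with dimension-free constants (Lee & Ma, 2026). A fixed number of resamples can also suffice for rate-optimal permutation tests (Kim et al., 2022; Domingo-Enrich et al., 2025). These results do not identify how the boundary depends on $M$, although that dependence is exponential and can dominate the sample size.

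They also do not say whether the plug-in KL divergence is a good score. On finite alphabets, debiased $\chi^2$ statistics test identity with far fewer samples than are needed to learn the distribution (Acharya et al., 2015; Daskalakis et al., 2018). Gogolashvili (2026) finds a related gap between plug-in and U-statistic estimators of a kernel Stein discrepancy. We determine the size of such a gap for Gaussian smoothing, where there is no underlying alphabet and the dimension is unrestricted. Our contributions are the following.

- **Sharp power of the existing procedure.** For fixed $M$ and error levels $\alpha,\beta$, its boundary has order $\log(1/\alpha\beta)/n+\log(1/\beta)/N$, with no term in $m$. For large $n\le N$, the boundary is $\{e^{M^2}+\log(1/\alpha\beta)\}/n$ up to absolute constants.
- **The minimax boundary.** For every $n$, we find the best separation achievable by any test, up to a polynomial factor in $M$. The lower bound holds even if the candidate distribution is known.
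- **A score that attains it.** A pairwise nonconformity score reaches this boundary, up to the same polynomial factor, within the original conformal procedure.

## 2 PRELIMINARIES

We fix notation and then define the two rates that appear in the results.

**Notations.** Let $P$ be the target distribution on $\mathbb R^d$, and let $P^\theta$ be the distribution generated by candidate $\theta\in\Theta$. Write $\varphi_z$ for the density of $\mathcal N(z,\sigma^2I_d)$. The smoothed densities and their divergence are
$$p=\int\varphi_z\,P(dz),\qquad q=\int\varphi_z\,P^\theta(dz),\qquad D^\theta=\mathrm{KL}(p\|q)=\int_{\mathbb R^d}p\log\frac pq .$$
The smoothed density of a sample is the average of $\varphi_z$ over its points. We use $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le 2\wedge\mathrm{KL}(p\|q)$. The letters $c,C$ denote positive absolute constants, and $\bar\Phi=1-\Phi$ is the standard normal tail.

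**Assumption 1** *The target and the candidates are supported in a common Euclidean ball of radius $M\sigma$, where $M\ge1$.*

Put $\Lambda_s=e^{s(1+s)M^2/2}$. For $t\ge1$, define
$$\psi_1(t)=\min_{0\le s\le1}\Lambda_s\,t^{-s},\qquad \psi_2(t)=\min_{0\le s\le1/2}\Lambda_s\,t^{-2s}.$$
Writing $t=e^{\nu M^2}$, each rate has three regimes.

| | Small samples | Intermediate samples | Large samples |
|---|---|---|---|
| $\psi_1(t)$ | $1$ for $\nu\le\frac12$ | $e^{-(\nu-1/2)^2M^2/2}$ | $e^{M^2}/t$ for $\nu\ge\frac32$ |
| $\psi_2(t)$ | $1$ for $\nu\le\frac14$ | $e^{-(2\nu-1/2)^2M^2/2}$ | $e^{3M^2/8}/t$ for $\nu\ge\frac12$ |

Each $\psi_i$ is nonincreasing, each $t\psi_i(t)$ is nondecreasing, and $1/t\le\psi_2(t)\le\psi_1(t)$.

## 3 CONFORMAL SCREENING FRAMEWORK

We recall the procedure of Anonymous (2026) and then introduce the new score.

### 3.1 SCREENING PROCEDURE AND DETECTION BOUNDARY

The target batch consists of $n$ draws from $P$. For each candidate, a reference sample of size $N$ and $m$ calibration batches of size $n$ are drawn from $P^\theta$. All draws are independent. One function of a batch and the reference sample gives the target score $S_0$ and the calibration scores $S_1,\dots,S_m$. With an independent $\tau\sim\mathrm{Unif}(0,1)$, the rank and the retained set are
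$$Q^\theta=\frac{\#\{i\ge1:S_i<S_0\}+\tau\,(1+\#\{i\ge1:S_i=S_0\})}{m+1},\qquad \Theta^*=\{\theta:Q^\theta<1-\alpha\}.$$
For any score, exchangeability gives rejection probability exactly $\alpha$ when $P=P^\theta$. We assume $m\ge1/\alpha-1$ throughout. For smaller $m$, the power never exceeds $\alpha(m+1)<1$.

Let $\hat p$ and $\hat q$ be the smoothed densities of a batch and of the reference sample. The *plug-in score* of Anonymous (2026) is $\mathrm{KL}(\hat p\|\hat q)$.

For a Type II level $\beta$, the *detection boundary* of a screening rule is
$$\Delta=\sup\{D^\theta:\ \mathbb P(\theta\text{ is retained})>\beta\}.$$
The supremum runs over all dimensions and all pairs $(P,P^\theta)$ satisfying Assumption 1. We write $\Delta_{\rm KL}$ for the boundary of plug-in screening. The *minimax boundary* $\Delta^*$ is the infimum of $\Delta$ over all randomized level-$\alpha$ rules that observe the target batch and know $P^\theta$. This class includes conformal screening with any score and any $N$ and $m$.

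### 3.2 A PAIRWISE NONCONFORMITY SCORE

For a batch $z_1,\dots,z_n$ and a reference sample of size $N$, define
$$U=\frac1{n(n-1)}\sum_{i\ne l}K(z_i,z_l)-1,\qquad K(z,z')=\int\frac{\varphi_z\,\varphi_{z'}}{\hat q+(\varphi_z+\varphi_{z'})/N}.\tag{1}$$
Omitting the terms $i=l$ follows the debiased $\chi^2$ statistic of Acharya et al. (2015). The denominator adds the scored pair to the reference sample. This controls the score where $\hat q$ is small and makes its null mean nonpositive.

We obtain small error probabilities by the usual median device. Let $B$ be the least odd integer with $B\ge2\log(4/\alpha\beta)$. Split the batch into $B$ blocks of size $\lfloor n/B\rfloor$ and the reference sample into $B$ blocks of size $\lfloor N/B\rfloor$, discarding leftovers. Compute (1) on each pair of corresponding blocks, using the block sizes in place of $n$ and $N$. The *pairwise score* is the median of these $B$ values. It is set to zero if $n<2B$ or $N<B$.

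The score uses neither the radius nor the center of the ball. We write $\Delta_{\rm pair}$ for the boundary of conformal screening with this score.

## 4 THEORETICAL GUARANTEES

Sections 4.1 and 4.2 give upper and lower bounds for the plug-in score. Section 4.3 identifies the minimax boundary.

### 4.1 FINITE-SAMPLE POWER OF PLUG-IN SCREENING

**Theorem 1 (Power of the plug-in score)** *Let $\alpha,\beta\in(0,1)$ and*
$$\eta=\psi_1(n\wedge N)+\frac{\log(6/\alpha\beta)}{n}+\frac{\log(3/\beta)}{N}.$$
*Then $\Delta_{\rm KL}\le CM^4\eta$. If $\eta\le ce^{-8M^2}$, then $\Delta_{\rm KL}\le C\eta$. In particular, under Assumption 1,*
$$\mathbb P(\theta\in\Theta^*)\le\frac6\alpha\exp\Big(e^{M^2}-\frac{rD^\theta}{CM^4}\Big).\tag{2}$$

The proof is in Appendix B.1. For fixed $M$ and $\alpha$, the power tends to one whenever $rD^\theta\to\infty$, even if $m$ is fixed and $d$ grows. The separation condition of Anonymous (2026) forces $\sqrt r\,D^\theta\to\infty$, so that consistency result is a special case. We need neither support inclusion nor a density for the scores.

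The same argument shows that retention certifies closeness, a question raised in Remark 1 of that work.

**Corollary 2 (Simultaneous certification)** *Suppose Assumption 1 holds. Let $|\Theta|=k$ and $j=\lfloor\alpha(m+1)\rfloor$. With probability at least $1-\beta$, every candidate retained by plug-in screening satisfies*
$$D^\theta\le CM^4\Big\{\psi_1(n\wedge N)+\frac{\log(6/\alpha\beta)}n+\Big(\frac1N+\frac1{jn}\Big)\log\frac{3k}\beta\Big\}.$$
*This remains true if the $k$ candidates are chosen using the target batch, provided that their synthetic samples are drawn afterwards.*

The cost of screening many candidates can therefore be met entirely by increasing $N$ and $m$.

### 4.2 LIMITS OF PLUG-IN SCREENING

**Theorem 3 (Lower bound for the plug-in score)** *For $\alpha,\beta\le1/20$ and all $n,N$,*
$$\Delta_{\rm KL}\ge c\Big\{\frac{\psi_1(n)}M+\min\Big(1,\ \frac{\log(1/\alpha\beta)}n+\frac{\log(1/\beta)}N\Big)\Big\}.$$
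*The divisor $M$ can be omitted if $n\le e^{M^2/2}$ or $n\ge e^{3M^2/2}$.*

The proof is in Appendix C.3. Since $D^\theta\le2M^2$ always, Theorems 1 and 3 match in $(n,N,m,\alpha,\beta)$ for each fixed $M$. For $N\ge n$ they match up to a polynomial in $M$. If $N\ge n\ge Ce^{9M^2}\log(1/\alpha\beta)$, they match up to absolute constants:
$$\Delta_{\rm KL}\asymp\frac{e^{M^2}+\log(1/\alpha\beta)}n .$$
The factor $e^{M^2}$ comes from bias. A diffuse generator inflates its own calibration scores, so a concentrated target can look more typical than every synthetic batch. Additional synthetic data do not remove this effect.

### 4.3 MINIMAX SCREENING POWER

**Theorem 4 (Minimax boundary)** *Let $\omega=\log(4/\alpha\beta)\,\{\psi_2(n)+\psi_1(N)\}$.*

*(i) For $\alpha,\beta\in(0,1)$, we have $\Delta_{\rm pair}\le CM^2\omega$. If $\omega\le ce^{-8M^2}$, then $\Delta_{\rm pair}\le C\omega$.*

*(ii) For $\alpha,\beta\le1/20$,*
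$$\Delta^*\ge c\Big\{\frac{\psi_2(n)}M+\min\Big(1,\frac{\log(1/\alpha\beta)}n\Big)\Big\}.$$
*The divisor $M$ can be omitted if $n\le e^{M^2/4}$.*

*Consequently, if $\alpha,\beta\le1/20$ and $N\ge n\min(n,e^{5M^2/8})$, then*
$$\frac cM\,\psi_2(n)\le\Delta^*\le\Delta_{\rm pair}\le CM^2\log(1/\alpha\beta)\,\psi_2(n).\tag{3}$$

Appendices B.2 and C.2 contain the proof. Its main ingredient is Lemma 5(iii), a second-moment bound for the kernel $\int\varphi_z\varphi_{z'}/p$ that holds for every distribution on the ball. The lower bound perturbs a uniform distribution on about $\min(n^2,e^{M^2})$ orthogonal vectors.

**Remark 1 (Real-sample cost)** *Fix $\alpha,\beta\le1/20$ and a sufficiently small separation $\delta>0$, allow unlimited synthetic data, and let $M\to\infty$. By Theorems 1 and 3, plug-in screening needs $e^{(1/2+o(1))M^2}$ real observations to reach boundary $\delta$. By Theorem 4, pairwise screening needs $e^{(1/4+o(1))M^2}$, and no test has a smaller exponent.*

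## 5 CONCLUSION

Plug-in conformal screening detects smoothed KL separations of order $1/r$ with a fixed calibration budget. Uniformly over dimensions, however, it loses an exponential factor in $M^2$, which the pairwise score recovers. The exponents are exact, but the polynomial factor in (3) remains undetermined, as does the minimax boundary under a small synthetic budget. The examples that force exponential dependence on $M$ are high-dimensional, so milder dependence is possible in fixed dimension. Our analysis assumes exact evaluation of the score integrals and does not optimize numerical constants.

## A AUXILIARY RESULTS

All scores and divergences are unchanged by translation and by rescaling the data together with $\sigma$. We therefore take $\sigma=1$ and center the ball at the origin. Put $L_z(x)=\varphi_z(x)/\varphi_0(x)=e^{\langle z,x\rangle-\|z\|^2/2}$. For $\|z\|\le M$ and $s\ge0$,
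$$L_z^{1+s}=e^{s(1+s)\|z\|^2/2}L_{(1+s)z}\le\Lambda_sL_{(1+s)z},\qquad\text{so}\qquad\int\varphi_zL_z^s\le\Lambda_s.\tag{4}$$
We also use the standard bound $\bar\Phi(x)\ge e^{-x^2/2}/\{\sqrt{2\pi}(1+x)\}$ for $x\ge0$.

### A.1 MOMENT BOUNDS FOR GAUSSIAN SMOOTHING

**Lemma 5** *Let $Z,Z'$ be independent draws from a distribution on the ball with smoothed density $p$. For $n\ge1$, put $\tilde\varphi_z=\varphi_z\mathbf 1\{L_z\le n^2\}$. Then:*

*(i) $\mathbb E\int\varphi_0\varphi_ZL_Z^s/p\le\Lambda_s$ for every $s\ge0$.*

*(ii) $\mathbb E\int\varphi_Z\min\{1,\varphi_Z/(np)\}\le\psi_1(n)$.*

*(iii) $\mathbb E\int(\varphi_Z-\tilde\varphi_Z)\le\psi_2(n)$ and $\mathbb E\big(\int\tilde\varphi_Z\tilde\varphi_{Z'}/p\big)^2\le n^2\psi_2(n)^2$.*

**Proof of Lemma 5:** (i) Let $\rho=1/(1+s)$, and set $X=\sqrt\rho\,G+\sqrt{1-\rho}\,G_1$ and $Y=\sqrt\rho\,G+\sqrt{1-\rho}\,G_2$ for independent standard Gaussian vectors $G,G_1,G_2$. The operator $Tf(x)=\mathbb E[f(Y)\mid X=x]$ satisfies $TL_z=L_{\rho z}$. Thus $f=\mathbb EL_{(1+s)Z}$ has $Tf=p/\varphi_0$ and $\mathbb Ef(X)=1$.

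Let $g=\min(A,f/Tf)$ with $0<A<\infty$. Since $X$ and $Y$ are i.i.d. given $G$, we have $(\mathbb Eg(X))^2\le\mathbb Eg(X)g(Y)$. As in Schur's test, the arithmetic–geometric mean inequality and symmetry give
$$\mathbb Eg(X)g(Y)\le\frac12\mathbb E\Big[g(X)^2\frac{f(Y)}{f(X)}+g(Y)^2\frac{f(X)}{f(Y)}\Big]=\mathbb E\Big[g(X)^2\frac{Tf(X)}{f(X)}\Big]\le\mathbb Eg(X).$$
Hence $\mathbb Eg(X)\le1$. Letting $A\to\infty$ yields
$$\int\varphi_0\,\frac f{Tf}\le1.\tag{5}$$
The expression in (i) equals $\int\varphi_0\,\mathbb E[L_Z^{1+s}]/Tf$, so (4) and (5) prove (i).

(ii) For $s\in[0,1]$, use $\min(1,u)\le u^s$ and (4) to bound the expression by
$$n^{-s}\Lambda_s\int\varphi_0\,f^{1-s}(f/Tf)^s .$$
The integral is at most one by Hölder's inequality and (5). Now minimize over $s$.

(iii) Fix $s\in[0,1/2]$. Markov's inequality and (4) give $\int(\varphi_z-\tilde\varphi_z)\le n^{-2s}\Lambda_s$. For the second claim, define
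$$u_{z'}=\tilde\varphi_{z'}L_{z'}^{-s/2}/p,\qquad F(z,z')=\int\varphi_zL_z^{s/2}u_{z'}.$$
Cauchy–Schwarz with the weights $(L_z/L_{z'})^{\pm s/2}$ gives
$$\Big(\int\tilde\varphi_z\tilde\varphi_{z'}/p\Big)^2\le F(z,z')F(z',z).$$
It therefore suffices to bound $\mathbb EF(Z,Z')^2$. Another use of Cauchy–Schwarz, with (4), gives $F(z,z')^2\le\Lambda_s\int\varphi_zu_{z'}^2$. Averaging over $z$ replaces $\varphi_z$ by $p$, so
$$\mathbb EF(Z,Z')^2\le\Lambda_s\,\mathbb E\int\frac{\varphi_0\varphi_{Z'}L_{Z'}^{1-s}\mathbf 1\{L_{Z'}\le n^2\}}p\le\Lambda_sn^{2-4s}\,\mathbb E\int\frac{\varphi_0\varphi_{Z'}L_{Z'}^s}p\le n^2(\Lambda_sn^{-2s})^2 .$$
The last step uses (i). Minimizing over $s$ proves both claims. □

### A.2 COMPARISON OF KL AND HELLINGER DISTANCES

Define the increasing function $\Gamma$ by $\Gamma(u)=10u$ for $u\le e^{-8M^2}$ and $\Gamma(u)=10M^2u$ otherwise. Dimension-free comparisons of the following type are due to Lee & Ma (2026), building on Jia et al. (2023). We include a proof to fix the constants that we use.

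**Lemma 6** *If $p$ and $q$ are smoothed densities of distributions on the ball, then $\mathrm{KL}(p\|q)\le\Gamma(H^2(p,q))$.*

**Proof of Lemma 6:** Put $h=\log(p/q)$ and $H=H(p,q)$. The gradient of $h$ is a difference of two posterior means, so $h$ is $2M$-Lipschitz. We use the inequality
$$h-1+e^{-h}\le(2+h_+)(1-e^{-h/2})^2$$
(cf. Birgé & Massart, 1998, Lemma 5). To check it, set $y=e^{-h/2}$. For $y\ge1$ it reads $y^2-4y+3+2\log y\ge0$, which follows by differentiation. For $y\le1$ it reads $-2y(2-y)\log y\le(1-y)(3-y)$, which follows from $-2y\log y\le1-y^2$.

Integrating against $p$ gives, for $a\ge4$,
$$\mathrm{KL}(p\|q)\le(2+a)H^2+\int p\,(h-a)_+ .$$
Also $\int_{h>a}p\le H^2/(1-e^{-2})^2\le1.34H^2$.

Write $\gamma_z=\mathcal N(z,I_d)$. Suppose that $b\ge0$ and $\gamma_z(h>a)\le\bar\Phi(b)$ for every $z$ in the ball. Gaussian isoperimetry (Borell, 1975) states that the $u$-neighborhood of a set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma_z(A))+u)$. Apply it to $A=\{h>a+2Mu\}$, whose $u$-neighborhood lies in $\{h>a\}$. Since $\bar\Phi(x+u)\le e^{-xu-u^2/2}\bar\Phi(x)$, we obtain
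$$\gamma_z(h>a+2Mu)\le e^{-bu-u^2/2}\,\gamma_z(h>a).$$
Integrating over $u$ and over the mixing distribution of $p$ yields
$$\mathrm{KL}(p\|q)\le\big\{2+a+2.68M\min(\sqrt{\pi/2},1/b)\big\}H^2.\tag{6}$$

Under $\gamma_z$, the mean of $h$ is at most $\mathrm{KL}(\varphi_z\|q)\le2M^2$. Its variance is at most $4M^2$ by the Gaussian Poincaré inequality. Cantelli's inequality therefore permits $(a,b)=(4M^2,0)$, and (6) gives $\mathrm{KL}(p\|q)\le10M^2H^2$.

If $H^2\le e^{-8M^2}$, then $\int_{h>4}p\le1.34e^{-8M^2}\le\bar\Phi(3M)$. By the Neyman–Pearson lemma, $\gamma_z(A)>\bar\Phi(M)$ implies $\gamma_{z'}(A)>\bar\Phi(3M)$ whenever $\|z-z'\|\le2M$. Hence $\gamma_z(h>4)\le\bar\Phi(M)$ throughout the ball. Taking $(a,b)=(4,M)$ in (6) gives $\mathrm{KL}(p\|q)\le10H^2$. □

### A.3 CONCENTRATION OF THE SMOOTHED SAMPLE

The mean bound below is a soft-covering estimate of the kind studied by Yassaee (2019). Lemma 5 makes it uniform over the ball.

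**Lemma 7** *Let $\hat p$ be the smoothed density of $n$ i.i.d. draws from a distribution on the ball with smoothed density $p$. Then $H=H(\hat p,p)$ satisfies, for $x>0$,*
$$\mathbb EH^2\le2\psi_1(n),\qquad\mathbb P\big(H^2>128\psi_1(n)+64x/n\big)\le e^{-x}.$$

**Proof of Lemma 7:** By symmetry and Jensen's inequality conditional on $Z_1$,
$$\mathbb E\sqrt{\hat p}=\mathbb E[\varphi_{Z_1}\hat p^{-1/2}]\ge\mathbb E[\varphi_{Z_1}(p+\varphi_{Z_1}/n)^{-1/2}].$$
Insert this in $H^2=2-2\int\sqrt{\hat pp}$. The bound $1-(1+u)^{-1/2}\le\min(1,u)$ and Lemma 5(ii) give the first claim.

Let $\rho^2=128\psi_1(n)+64x/n$ and
$$W=\sup\Big\{\int f(\hat p-p):\ |f|\le1,\ \int f^2p\le\rho^2\Big\}.$$
Cauchy–Schwarz gives $W\le H(2\rho+H)$. Since $\mathbb EH^2\le\rho^2/64$, it follows that $\mathbb EW\le17\rho^2/64$.

The variable $W$ is a supremum of empirical means of the centered functions $z\mapsto\int f(\varphi_z-p)$. These are bounded by $2$ and have variance at most $\rho^2$. They are equicontinuous on the ball, so a countable subclass gives the same supremum. Bousquet's (2002) inequality states that, with probability at least $1-e^{-x}$,
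$$W\le\mathbb EW+\sqrt{2x(\rho^2+4\mathbb EW)/n}+2x/(3n).$$
The right side is at most $2\mathbb EW+\rho\sqrt{2x/n}+8x/(3n)<\rho^2$.

If $H>\rho$, the function $f=(\rho/H)(\sqrt{\hat p}-\sqrt p)/(\sqrt{\hat p}+\sqrt p)$ is admissible and gives $W\ge\rho H>\rho^2$. Thus $\mathbb P(H>\rho)\le e^{-x}$. □

### A.4 CALIBRATION COUNTS

The next lemma is a form of the quantile comparison method (Domingo-Enrich et al., 2025).

**Lemma 8** *Let $j=\lfloor\alpha(m+1)\rfloor\ge1$. If $\theta$ is retained, then $S_i\ge S_0$ for at least $j$ calibration batches. If $m$ events each have probability at most $\delta$, then at least $j$ of them occur with probability at most $2\delta/\alpha$. For independent events, this probability is also at most $(6\delta/\alpha)^j$.*

**Proof of Lemma 8:** Retention implies $\#\{i\ge1:S_i\ge S_0\}>\alpha(m+1)-1$. Since $j\ge\alpha m/2$, the other claims follow from Markov's inequality and from $\binom mj\delta^j\le(em\delta/j)^j$. □

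## B PROOFS OF THE POWER GUARANTEES

### B.1 PLUG-IN SCREENING

**Proof of Theorem 1:** Put $u=128\eta$. Call a sample *accurate* if its smoothed density is within squared Hellinger distance $u$ of its population counterpart. By Lemma 7, the target batch and the reference sample are each inaccurate with probability at most $\beta/3$. Each calibration batch is inaccurate with probability at most $\alpha\beta/6$. By Lemma 8, at least $j$ of them are inaccurate with probability at most $\beta/3$.

Outside these three events, suppose that $\theta$ is retained. Then some accurate calibration batch has $S_i\ge S_0$. The triangle inequality and Lemma 6 give
$$H^2(\hat p,\hat q)\le S_0\le S_i\le\Gamma(4u).$$
It follows that $H(p,q)\le\sqrt{\Gamma(4u)}+2\sqrt u\le2\sqrt{\Gamma(4u)}$. A second use of Lemma 6 yields
$$D^\theta\le\Gamma(4\Gamma(4u))\le1600M^4u .$$
The middle expression equals $1600u$ when $160u\le e^{-8M^2}$. A candidate with larger divergence is therefore retained with probability at most $\beta$.

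Finally, $\eta\le\{e^{M^2}+\log(6/\alpha\beta)\}/r$. Solving for $\beta$ gives (2). □

**Proof of Corollary 2:** Repeat the argument with $u$ equal to $128$ times the expression in braces. The target batch is inaccurate with probability at most $\beta/3$, and this event does not involve $\Theta$.

Condition on the target batch. Each reference sample is inaccurate with probability at most $\beta/(3k)$. Each calibration batch is inaccurate with probability at most $(\alpha/6)(\beta/3k)^{1/j}$, independently across a candidate's batches. By Lemma 8, a given candidate has at least $j$ inaccurate batches with probability at most $\beta/(3k)$. A union bound over candidates completes the proof. □

### B.2 PAIRWISE SCREENING

We first analyze (1) without splitting into blocks.

**Lemma 9** *Fix the reference sample. Let the batch consist of $n\ge2$ i.i.d. draws from a distribution on the ball with smoothed density $p$. There is a number $\mu$ with $H^2(p,\hat q)\le\mu\le8H^2(p,\hat q)$ such that*
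$$\mathbb E(\mu-U)_+\le4\sqrt{\mu/n}+30\psi_2(n)+18\psi_1(N).$$

**Proof of Lemma 9:** Put $w=\max(\hat q,p/3)$ and $K_w(z,z')=\int\varphi_z\varphi_{z'}/w$. Let $U_w$ be (1) with $K_w$ in place of $K$, and define
$$\mu=\mathbb EU_w=\int\Big(\frac{p^2}w-2p+\hat q\Big)=\int_{p\le3\hat q}\frac{(p-\hat q)^2}{\hat q}+\int_{p>3\hat q}(p+\hat q).$$
On both sets, the ratio of the integrand to $(\sqrt p-\sqrt{\hat q})^2$ lies between $1$ and $(1+\sqrt3)^2<8$. This proves the bounds on $\mu$.

*Comparison with $U_w$.* For $a\ge0$,
$$\frac1{\hat q+a}\ge\frac1{w+a}\ge\frac{1-\min(1,a/w)}w .$$
Take $a=(\varphi_z+\varphi_{z'})/N$. Subadditivity of $\min(1,\cdot)$, the bound $w\ge p/3$, and Lemma 5(ii) give
$$\mathbb E(U_w-U)_+\le2\,\mathbb E\int\frac pw\,\varphi_Z\min\Big(1,\frac{\varphi_Z}{Nw}\Big)\le18\psi_1(N).$$

It remains to bound $\mathbb E|U_w-\mu|$. For a symmetric kernel $J$, write
$$\pi J(z,z')=J(z,z')-\mathbb EJ(z,Z')-\mathbb EJ(Z,z')+\mathbb EJ(Z,Z').$$
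With $g(z)=\int\varphi_zp/w$, the Hoeffding decomposition is
$$U_w-\mu=\frac2n\sum_i\{g(Z_i)-\mathbb Eg(Z)\}+\frac1{n(n-1)}\sum_{i\ne l}\pi K_w(Z_i,Z_l).$$

*Linear term.* By Jensen's inequality,
$$\operatorname{Var}g(Z)\le\mathbb E(g(Z)-1)^2\le\int p\,(p/w-1)^2\le4\mu .$$
The last step follows by comparing integrands on the two sets in the formula for $\mu$. The linear term therefore has $L^1$ norm at most $4\sqrt{\mu/n}$.

*Degenerate term.* Write $K_w=J_1+J_2$, where $J_1(z,z')=\int\tilde\varphi_z\tilde\varphi_{z'}/w$ and $J_2\ge0$. Lemma 5(iii) gives $\|\pi J_1\|_2\le\|J_1\|_2\le3n\psi_2(n)$. The terms for distinct unordered pairs are uncorrelated, so $J_1$ contributes at most
$$\sqrt{\frac2{n(n-1)}}\;3n\psi_2(n)\le6\psi_2(n).$$
With $\tilde p=\mathbb E\tilde\varphi_Z\le p$, Lemma 5(iii) also gives
$$\mathbb EJ_2=\int\frac{p^2-\tilde p^2}w\le6\int(p-\tilde p)\le6\psi_2(n).$$
Thus $J_2$ contributes at most $\|\pi J_2\|_1\le4\mathbb EJ_2\le24\psi_2(n)$. Adding the bounds proves the lemma. □

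**Lemma 10** *Let $n\ge2$ and $v=\psi_2(n)+\psi_1(N)$. For a calibration batch, $\mathbb P(U\ge800v)\le1/20$. If $H^2(p,q)\ge10^6v$, then for the target batch $\mathbb P(U\le800v)\le1/20$.*

**Proof of Lemma 10:** Consider first a calibration batch. Two of its points and the reference sample form $N+2$ i.i.d. draws $Y_1,\dots,Y_{N+2}$. By symmetry,
$$\mathbb EK(Y_1,Y_2)=\frac N{(N+2)(N+1)}\,\mathbb E\int\frac{\sum_{i\ne l}\varphi_{Y_i}\varphi_{Y_l}}{\sum_i\varphi_{Y_i}}\le\frac N{N+1}.$$
Hence $\mathbb EU\le0$. Apply Lemma 9 with $q$ in place of $p$. There $\mu\ge0$, and $\mathbb E\mu\le16\psi_1(N)$ by Lemma 7. Using $1/n\le\psi_2(n)$, we obtain
$$\mathbb EU_+\le\mathbb E(-U)_+\le\mathbb E(\mu-U)_+\le16\sqrt{\psi_1(N)/n}+30\psi_2(n)+18\psi_1(N)\le40v.$$
Markov's inequality proves the first claim.

For the second claim, Lemma 7 and Markov's inequality give $H^2(\hat q,q)\le80v$ with probability at least $39/40$. On that event, $\mu\ge H^2(p,\hat q)\ge9\cdot10^5v$. Since $nv\ge1$, Lemma 9 gives
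$$\mathbb P(U\le\mu/2\mid\hat q)\le\frac8{\sqrt{n\mu}}+\frac{60v}\mu<\frac1{40}.$$
As $\mu/2>800v$, the claim follows. □

**Proof of Theorem 4(i):** Suppose that
$$H^2(p,q)\ge2\cdot10^6B\{\psi_2(n)+\psi_1(N)\}.\tag{7}$$
Since $H^2\le2$, this forces $n\ge2B$ and $N\ge B$. Monotonicity of $t\psi_i(t)$ gives
$$v:=\psi_2(\lfloor n/B\rfloor)+\psi_1(\lfloor N/B\rfloor)\le2B\{\psi_2(n)+\psi_1(N)\},$$
so Lemma 10 applies to each block.

The $B$ statistics that form one score are independent. At least half of them fall on the wrong side of $800v$ with probability at most $2^B20^{-B/2}\le\alpha\beta/4$. Thus $\mathbb P(S_0\le800v)$ and each $\mathbb P(S_i\ge800v)$ are at most $\alpha\beta/4$. Lemma 8 bounds the retention probability by $\alpha\beta/4+\beta/2\le\beta$.

The right side of (7) is at most $C\omega$. Lemma 6 therefore gives $\Delta_{\rm pair}\le\Gamma(C\omega)$, which proves (i).

For the upper bound in (3), note that $\psi_1(n^2)\le\psi_2(n)$. If $n>e^{5M^2/8}$, then also $\psi_1(ne^{5M^2/8})\le e^{3M^2/8}/n=\psi_2(n)$. The condition on $N$ thus ensures $\psi_1(N)\le\psi_2(n)$. □

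## C PROOFS OF THE LOWER BOUNDS

Every example below satisfies $\operatorname{supp}P\subseteq\operatorname{supp}P^\theta$. We write $e_1,\dots,e_d$ for the coordinate vectors.

### C.1 A LOGNORMAL ESTIMATE

Let $G\sim\mathcal N(0,1)$ and $L=e^{MG-M^2/2}$, and define
$$\ell(t)=\mathbb E\frac{(L-1)_+^2}{t+(L-1)_+}.$$

**Lemma 11** *For $t\ge1$, we have $\ell(t)\ge\psi_1(t)/(120M)$. If $t\le e^{M^2/2}$ or $t\ge e^{3M^2/2}$, then $\ell(t)\ge\psi_1(t)/40$.*

**Proof of Lemma 11:** On $\{L\ge2\}$, the integrand is at least $L\min(1,L/t)/8$. Weighting the law of $L$ by $L$ gives the law of $L'=e^{MG+M^2/2}$, and $\mathbb P(L'\ge2)\ge\bar\Phi(0.2)>0.4$. Nondecreasing functions of $L'$ are nonnegatively correlated, so
$$\ell(t)\ge\tfrac18\,\mathbb E\big[\min(1,L'/t)\mathbf 1\{L'\ge2\}\big]\ge\tfrac1{20}\,\mathbb E\min(1,L'/t).$$
Write $t=e^{\nu M^2}$. The last expectation is at least $\mathbb P(L'\ge t)=\bar\Phi((\nu-\frac12)M)$. This is at least $1/2$ for $\nu\le\frac12$, and at least $\psi_1(t)/(6M)$ for $\frac12\le\nu\le\frac32$. For $\nu\ge\frac32$, the expectation is at least
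$$t^{-1}\mathbb E[L'\mathbf 1\{L'\le t\}]=t^{-1}e^{M^2}\Phi\big((\nu-\tfrac32)M\big)\ge\psi_1(t)/2.\qquad\square$$

### C.2 ARBITRARY TESTS

**Proof of Theorem 4(ii):** It suffices to prove the two terms separately.

*The term $\psi_2(n)$.* We place the perturbation of Paninski (2008) on orthogonal vectors. Let $t=\min(n^2,e^{M^2})$, so that $\psi_2(n)=\sqrt t\,\psi_1(t)/n$. Let $d\le2t$ be the least even integer with $d\ge t$, and put $\varepsilon^2=\sqrt t/(4n)\le1/4$.

Take $P^\theta$ uniform on $Me_1,\dots,Me_d$. For signs $\xi$ with $\xi_{2i}=-\xi_{2i-1}$, let $P_\xi$ put mass $(1+\varepsilon\xi_i)/d$ on $Me_i$. If $\xi,\xi'$ are independent and uniform over such sign vectors, then
$$1+\chi^2\big(\mathbb E_\xi P_\xi^{\otimes n}\,\big\|\,(P^\theta)^{\otimes n}\big)=\mathbb E\Big(1+\frac{\varepsilon^2\langle\xi,\xi'\rangle}d\Big)^n\le\cosh\Big(\frac{2n\varepsilon^2}d\Big)^{d/2}\le e^{n^2\varepsilon^4/d}\le e^{1/16}.$$
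The total variation distance between these two laws is thus below $0.13$. For every level-$\alpha$ rule, some target $P_\xi$ has retention probability at least $0.87-\alpha>\beta$.

We now bound its divergence from below. The matrix $A_{il}=\int\varphi_{Me_i}\varphi_{Me_l}/q$ has a constant diagonal $a$, constant off-diagonal entries, and row sums $d$. Since $\sum_i\xi_i=0$,
$$\chi^2(p\|q)=\frac{\varepsilon^2}{d^2}\,\xi^\top A\xi=\varepsilon^2\,\frac{a-1}{d-1}.$$
Under $\varphi_0$, the ratios $L_{Me_i}$ are independent copies of $L$. Put $Y=(L+d-1)/d$. Jensen's inequality over the other $d-1$ coordinates gives
$$a-1\ge\mathbb E\frac{L^2}Y-1=\mathbb E\frac{(L-Y)^2}Y=\frac{(d-1)^2}d\,\mathbb E\frac{(L-1)^2}{d+L-1}\ge\frac{(d-1)^2}d\,\ell(d).$$
As $\ell(d)\ge\ell(t)/2$, we get $\chi^2(p\|q)\ge\varepsilon^2\ell(t)/4$. Also $p\le3q/2$, so $H^2(p,q)\ge\chi^2(p\|q)/5$. Hence
$$D^\theta\ge\frac{\sqrt t\,\ell(t)}{80n}.$$
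Lemma 11 gives $D^\theta\ge c\psi_2(n)/M$, and $D^\theta\ge c\psi_2(n)$ when $n\le e^{M^2/4}$.

*The logarithmic term.* Let $P^\theta$ be uniform on $\{-1,1\}$, and let $P(\{1\})=1-P(\{-1\})=\frac12+\varepsilon$ with $0<\varepsilon\le\frac14$. Pinsker's inequality gives
$$D^\theta\ge2\varepsilon^2(2\Phi(1)-1)^2\ge0.9\varepsilon^2.\tag{8}$$
We have $\chi^2(P\|P^\theta)=4\varepsilon^2$ and $\chi^2(P^\theta\|P)\le6\varepsilon^2$. By Cauchy–Schwarz, a test with errors at most $\alpha$ and $\beta$ must satisfy
$$(1-\beta)^2\le\alpha e^{4n\varepsilon^2},\qquad(1-\alpha)^2\le\beta e^{6n\varepsilon^2}.$$
Take $\varepsilon^2=\min\{1/16,\log(1/\alpha\beta)/(20n)\}$. Multiplying the two inequalities gives $0.95^4\le\sqrt{\alpha\beta}\le0.05$, a contradiction. The claim follows from (8). □

### C.3 THE PLUG-IN SCORE

**Proof of Theorem 3:** The term involving $\log(1/\alpha\beta)/n$ follows from $\Delta_{\rm KL}\ge\Delta^*$. We prove the other two terms.

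*The term $\psi_1(n)$.* Let $b=\mathrm{KL}\big(n^{-1}\sum_{i\le n}\varphi_{Me_i}\,\big\|\,\varphi_0\big)$. Convexity gives $b\le M^2/2$. Divergence from a product measure is at least the sum of the marginal divergences. Each of the first $n$ marginals has density ratio $1+u$ with $u=(L-1)/n$, so
$$b\ge n\,\mathbb E[(1+u)\log(1+u)-u]\ge n\,\mathbb E\frac{u_+^2}{2(1+u_+)}=\frac{\ell(n)}2 .$$

Let $P$ be the point mass at $\sqrt b\,e_1$, and let $P^\theta$ be uniform on $\{\sqrt b\,e_1,Me_2,\dots,Me_d\}$. Jensen's inequality gives
$$D^\theta=\frac b2-\int p\log\frac q{\varphi_0}\ge\frac b2-\log\frac{e^b+d-1}d ,$$
and the right side tends to $b/2$ as $d\to\infty$.

With probability tending to one, all $N+mn$ synthetic draws are distinct and differ from $\sqrt b\,e_1$. On this event, $\hat q/\varphi_0$ depends only on coordinates that are jointly standard normal under the smoothed density $\hat p$ of any batch. Therefore
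$$\mathrm{KL}(\hat p\|\hat q)=\mathrm{KL}(\hat p\|\varphi_0)+\mathrm{KL}(\varphi_0\|\hat q).$$
The first term is $b/2$ for the target and $b$ for every calibration batch. Thus $Q^\theta=\tau/(m+1)<1-\alpha$, and the candidate is retained. This proves $\Delta_{\rm KL}\ge\ell(n)/4$, and Lemma 11 applies.

*The term involving $N$.* Use the two-point example in (8) with
$$\varepsilon^2=\frac1{720}\min\Big(1,\frac{\log(1/\beta)}N\Big).$$
If $n\varepsilon^2<1$, then $\Delta_{\rm KL}\ge\Delta^*\ge c/n\ge c\varepsilon^2$. Assume now that $n\varepsilon^2\ge1$, and describe each sample by its fraction of points equal to $1$. Consider three independent events.

1. The target fraction lies in $(\frac12,\frac12+2\varepsilon)$. By Chebyshev's inequality, this has probability at least $3/4$.
2. At least half of the calibration fractions are at most $\frac12$. By symmetry, this has probability at least $1/2$.
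3. The reference fraction is at least $\frac12+2\varepsilon$. We claim that this has probability at least $\frac14e^{-144N\varepsilon^2}\ge\frac14\beta^{1/5}$.

If $4\varepsilon N\le1$, any fraction above $\frac12$ satisfies the third condition, and such a fraction occurs with probability at least $1/4$. Otherwise, let $y=\lceil N(\frac12+2\varepsilon)\rceil/N\le\frac12+6\varepsilon$. Under success probability $y$, the event has probability at least $1/2$, because an integer binomial mean is a median. Cauchy–Schwarz then bounds its probability under success probability $\frac12$ below by $\frac14\{1+4(y-\frac12)^2\}^{-N}$. This proves the claim.

The plug-in score is convex in the batch fraction and vanishes only at the reference fraction. It is therefore strictly decreasing to the left of that point. On the three events, at least half of the calibration scores exceed $S_0$, so
$$Q^\theta\le\frac{m/2+1}{m+1}\le\frac34<1-\alpha .$$
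The retention probability is at least $\frac3{32}\beta^{1/5}$, which exceeds $\beta$ for $\beta\le1/20$. By (8), $\Delta_{\rm KL}\ge0.9\varepsilon^2$. □
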